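# Freezing of Word Order and the Height of the Syntax Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lock-and-unlock model of Turcu and Papadimitriou, the two cheapest orders of the three-leaf syntax tree receive most of the Boltzmann probability. We ask what the same distribution does on a binary tree with $n$ leaves. In the basic model, where every operation has unit cost, we let $n\to\infty$ with $\theta=ne^{-2\beta}$ fixed, where $\beta$ is the inverse temperature. For trees of height $n-o(n)$ we compute the limiting fraction of locked words: it is zero up to $\theta=\ln 2$, and then rises with positive slope. For trees of height at most $(1-\varepsilon)n$, every subsequential limit of this fraction is infinitely differentiable in $\theta$. Height alone therefore decides whether this model has a phase transition. On the right-branching tree, the probability of the two optimal orders tends to $(2-e^\theta)^2$ below the critical point and to zero above it. If holding a lock is also costly and all unlock costs are equal, the same tree has infinitely many discontinuous transitions, at temperatures independent of $n$.

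## 1 Introduction

The sentence "dogs think cats chase mice" has a right-branching syntax tree, and its words can be arranged in 120 ways. Suppose that activity descends the tree one level per time step, and that a word reached before its turn must be inhibited until the preceding word releases it. Two of the 120 orders then need a single inhibition, and all others need more.

This mechanism was proposed by Turcu and Papadimitriou [1], building on the Assembly Calculus [2]. They put a Boltzmann distribution on the six orders of Subject, Verb and Object. At $\beta=1$ it gives about 79% of its mass to the cheapest orders, SVO and SOV. For larger trees they show how to find a cheapest order, but do not study the distribution. Expensive orders vastly outnumber cheap ones in a long sentence. *When are cheap orders still typical, and do they lose this status gradually or at a critical temperature?*

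The closest mathematical work that we know concerns permutations weighted by their number of records [3, 4, 5]. That model has a product formula, and its record density depends smoothly on the weight. Here the words that escape inhibition are the weak records of *depth minus position*, which behave differently. Phase transitions have been found for modified records of independent samples [6], for permutations weighted by pattern densities [7], and for random grammars [8, 9]. Those results do not apply to the distribution of [1].

Here we determine which sequences of trees have a phase transition in the basic model, and we locate it exactly. We approximate the partition function by a Hamilton–Jacobi equation, a classical device in mean-field theory and large deviations [10, 11]. The main step is to show, uniformly over all trees of height at most $(1-\varepsilon)n$, that the characteristics of this equation stay apart.

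## 2 The Model

Consider a binary tree with $n\ge3$ leaves and height $D$, in which every internal node has two children. Let $d(i)$ be the depth of leaf $i$. The greedy algorithm of [1] implements the order $i_1,\dots,i_n$ by firing the leaves at times

$$T_1=d(i_1),\qquad T_k=\max\{T_{k-1}+1,\ d(i_k)\}.\tag{1}$$

Call $i_k$ *fresh* if $T_k=d(i_k)$, whether or not the maximum is a tie. The algorithm locks exactly the other leaves, and each of these is unlocked by its predecessor. We write $\ell$ for the number of locked leaves.

The *comb* is the right-branching tree, with leaf depths $1,2,\dots,n-1,n-1$. It has two optimal orders, both with $\ell=1$. For $n=3$ they are SVO and SOV.

**Basic Model.** Each lock and each unlock costs one unit. An order has probability proportional to $e^{-2\beta\ell}$.

**Extended Model.** As in [1], activating a fresh leaf costs one unit, and so does each of the $T_k-d(i_k)+1$ steps for which a lock is held. We give all unlock operations a common cost $\gamma\ge0$. An order has probability proportional to $e^{-\beta E}$, where

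$$E=n+\gamma\ell+\sum_k\bigl(T_k-d(i_k)\bigr).$$

## 3 Tall Trees Have Phase Transitions

We describe the results here and state them formally in Section 5.

**Basic Model.** At a fixed temperature, almost every word of a long sentence is locked. Indeed, a fresh leaf is deeper than all earlier leaves, so it is a record for any ranking of the leaves that refines depth. If $1\le x=e^{2\beta}=o(n)$, the generating function of records gives

$$\mathbb E\,2^{n-\ell}\le\prod_{k=1}^n\frac{2x+k-1}{k}=e^{o(n)},$$

so $\ell/n\to1$ in probability. We therefore work at the scale where $\theta=ne^{-2\beta}$ is fixed.

For $\theta>\ln2$, let $u\in(0,1)$ solve the first equation below, and define $\rho$ by the second:

$$\theta=\frac{1-u+\ln(1+u)}{u^2},\qquad \rho(\theta)=1-\frac{\ln(1+1/u)}{\theta}.\tag{2}$$

The first expression decreases from $\infty$ to $\ln2$, so $u$ is unique. Also $\rho(\theta)>0$, because $u^2\ln(1+1/u)<\ln 2<1-u+\ln(1+u)$. Set $\rho(\theta)=0$ for $\theta\le\ln2$. Expansion at $u=1$ shows that $\rho$ is continuous, and that its slope jumps at $\ln 2$ from $0$ to $4/(1+4\ln2)$.

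We show that $\rho$ is the limiting fraction of locked words whenever $D/n\to1$. If $D/n$ stays away from one, the corner disappears, and no derivative of any order has a jump.

**Extended Model.** Charging for waiting time lets transitions occur at fixed $\beta$. On the comb, the fraction of locked words jumps whenever

$$\chi(\beta)=\frac1{e^\beta-1}-e^{\beta\gamma}$$

crosses a nonnegative integer. This happens infinitely often as $\beta$ decreases to zero. For $\gamma=1$ the first jump occurs when $e^\beta$ is the golden ratio, and it takes the fraction from $0$ to about $0.38$.

## 4 A Hamilton–Jacobi Argument

Put $c=1/\theta$, and normalize the partition function of the basic model as

$$Y(c)=n^{-n}\sum_{\text{orders}}(cn)^{n-\ell}.$$

In this section $c$ ranges over a fixed compact interval of $(0,\infty)$. Constants may depend on this interval and on a lower bound for the parameter $\varepsilon$ below. They never depend on the tree.

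### 4.1 Schedules

Let $m_t$ be the number of leaves at depth $t$, and put $A_t=\sum_{j=1}^t(m_j-1)$.

Given an order, record at each time $t=1,\dots,D$ the letter F if a fresh leaf fires, U if a locked leaf fires, and P (for pause) if no leaf fires. Let $p_t$ be the number of pauses up to time $t$. The number of leaves that have been reached but have not fired by time $t$ is

$$Q_t=A_t+p_t.$$

A *schedule* is a string of length $D$ that does not begin with U, does not end with P, and has no P immediately followed by U.

**Lemma 1.** *Every order yields a schedule. The number of orders yielding a given schedule is*

$$\prod_{t:\,\mathrm F}m_t\ \prod_{t:\,\mathrm U}\max(Q_{t-1},0)\ \cdot\ Q_D!\,.$$

**Proof.** A locked leaf fires one step after its predecessor, which excludes an initial U and the pair PU. Some leaf fires at time $D$ or later, and every leaf firing after $D$ is locked. Hence a leaf fires at time $D$, and the remaining leaves follow without pauses.

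Conversely, given a schedule, choose a leaf of depth $t$ at each F, a waiting leaf at each U, and an order for the last $Q_D$ leaves. The resulting times satisfy (1). If some $Q_t$ is negative, then at the first such $t$ we have $m_t=Q_{t-1}=0$ and the letter is not P, so the product correctly vanishes. ∎

It follows that

$$Y(c)=\sum_{\text{schedules}}\ \prod_{t:\,\mathrm F}cm_t\ \prod_{t:\,\mathrm U}\frac{\max(Q_{t-1},0)}{n}\ \cdot\ \frac{Q_D!}{n^{Q_D}}.$$

Put $\varepsilon_n=(n-D)/n$ and $\varphi(y)=y\ln y-y$. For $\varepsilon\in[\varepsilon_n,1]$, let $Y^\varepsilon$ be this sum with its last factor replaced by $\exp(n\varphi(\varepsilon+p_D/n))$. Since $Q_D=\varepsilon_nn+p_D$, Stirling's formula gives

$$|\ln Y-\ln Y^\varepsilon|\le n\,\omega(\varepsilon-\varepsilon_n)+O(\ln n),\tag{3}$$

where $\omega$ is the modulus of continuity of $\varphi$ on $[0,2]$.

Let $g_t$ be the number of consecutive zeros at the end of the list $m_1,\dots,m_t$.

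**Lemma 2.**

(a) *$A_s-\log_2n\le A_t\le n-D$ for $0\le s\le t\le D$.*

(b) *$\sum_t2^{g_t}\le2n$.*

(c) *$\sum_t|m_t-1|\le3(n-D)$.*

**Proof.** Let $\nu_t$ count the internal nodes at depth $t$. Then $m_t=2\nu_{t-1}-\nu_t$ and $\sum_t\nu_t=n-1$.

(a) At least $D-t$ leaves are deeper than $t$, so $A_t\le A_D=n-D$. This also gives the lower bound when $t=D$. For $t<D$ we have $2^{m_t}\ge1+m_t/\nu_t=2\nu_{t-1}/\nu_t$. Telescoping gives $A_t-A_s\ge\log_2(\nu_s/\nu_t)\ge-\log_2 n$.

(b) If $g_t\ge1$, then $\nu_t\ge2^{g_t}$. The other terms contribute at most $D$.

(c) Use $m_t-1=2(\nu_{t-1}-1)-(\nu_t-1)$, together with $\sum_{t<D}(\nu_t-1)=n-1-D$ and $\nu_D=0$. ∎

### 4.2 Blocks

Over a short range of levels, $Q_t/n$ is usually almost constant, so we first study constant weights. For any list $m_1,\dots,m_b$ of nonnegative integers, define $g_t$ as above and put

$$W(\alpha,z,c)=\sum\ \alpha^{\#\mathrm U}\,z^{\#\mathrm P}\prod_{t:\,\mathrm F}cm_t.$$

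The sum runs over all strings of length $b$ that avoid PU. Let $\lambda(\alpha,z,c)$ be the larger root of

$$(\lambda-\alpha)(\lambda-z)=c\lambda.\tag{4}$$

**Lemma 3.** *The following hold uniformly on compact subsets of $\{z>0,\ \alpha+z>0,\ c>0\}$, with constants independent of the list.*

(a) *If $\alpha\ge0$, then $0\le z\,\partial_\alpha\ln W\le b$, and $\xi\mapsto\ln W(\xi\alpha,\xi z,c)$ is concave for $\xi>0$.*

(b) *$W>0$, and each partial derivative of $\ln W$ of order $k\ge1$ has absolute value at most $C_k\sum_t(1+g_t)^{3k}$.*

(c) *If $\alpha\ge0$, then $|\ln W-b\ln\lambda|\le\ln(b+1)+C\sum_t|m_t-1|$.*

**Proof.** A maximal run of $j$ letters other than F consists of U's followed by P's. Its total weight is $h_j=\sum_{i=0}^j\alpha^iz^{j-i}$, which satisfies $h_j=(\alpha+z)h_{j-1}-\alpha z\,h_{j-2}$.

Let $B$ be the $b\times b$ matrix with $1$ on the diagonal, $-1$ just below it, and zeros elsewhere. Let $M=\operatorname{diag}(m_t)$. By the recurrence, each principal minor of $\alpha B+zB^{\mathsf T}$ on $j$ consecutive indices equals $h_j$. Expansion in the entries of $cM$ therefore gives

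$$W=\det J,\qquad J=\alpha B+zB^{\mathsf T}+cM.$$

(a) The first claim follows from $0\le z\,\partial_\alpha h_j\le jh_j$.

For $\alpha>0$, a diagonal conjugation turns $\alpha B+zB^{\mathsf T}$ into the symmetric tridiagonal matrix $K$ with diagonal entries $\alpha+z$ and adjacent entries $-\sqrt{\alpha z}$. This matrix is positive definite. Thus

$$W(\xi\alpha,\xi z,c)=\det K\prod_i(\xi+\mu_i),$$

where the $\mu_i\ge0$ are the eigenvalues of $cK^{-1/2}MK^{-1/2}$. This proves concavity, and the case $\alpha=0$ follows by continuity.

(b) For $v\in\mathbb R^b$, with $v_0=v_{b+1}=0$,

$$v^{\mathsf T}Jv=\frac{\alpha+z}2\sum_{t=1}^{b+1}(v_t-v_{t-1})^2+c\sum_tm_tv_t^2.$$

The index $t'=t-g_t$ satisfies either $t'=0$ or $m_{t'}\ge1$. By Cauchy–Schwarz,

$$v_t^2\le(1+g_t)\Bigl(v_{t'}^2+\sum_{t'<j\le t}(v_j-v_{j-1})^2\Bigr).$$

Divide by $(1+g_t)^3$ and sum over $t$. Each square on the right receives total coefficient at most $\sum_{g\ge0}(1+g)^{-2}<2$. With $G=\operatorname{diag}((1+g_t)^3)$, we obtain

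$$v^{\mathsf T}Jv\ge C^{-1}v^{\mathsf T}G^{-1}v.$$

Hence $\det J>0$, and $\hat J=G^{1/2}JG^{1/2}$ satisfies $\|\hat J^{-1}\|\le C$.

A $k$-th derivative of $\ln\det J$ in $(\alpha,z)$ is a signed sum of $(k-1)!$ traces

$$\operatorname{tr}(\hat J^{-1}X_1\cdots\hat J^{-1}X_k),$$

where each $X_i$ is $G^{1/2}BG^{1/2}$ or its transpose. Each $X_i$ is the sum of $G$ and a weighted shift, so its Schatten $k$-norm is at most $2(\operatorname{tr}G^k)^{1/k}$. Hölder's inequality bounds each trace by $(2C)^k\operatorname{tr}G^k$. Derivatives in $c$ reduce to these, because $W(\alpha,z,c)=c^bW(\alpha/c,z/c,1)$.

(c) The function $W$ is affine in each $m_t$, with nonnegative coefficients. Lowering an entry $m_t\ge2$ to $1$ thus changes $\ln W$ by at most $\ln m_t$.

Next raise the zero entries to $1$, from left to right. At each step the current entry has $g_t=1$. The step multiplies $W$ by $1+c(J^{-1})_{tt}$, which lies in $[1,C]$ by the bound on $\hat J^{-1}$.

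For the all-ones list, the determinant recurrence gives $W=\sum_{i=0}^b\lambda^{b-i}\lambda_-^i$, where $\lambda_-\in[0,\lambda]$ is the other root of (4). This lies between $\lambda^b$ and $(b+1)\lambda^b$. ∎

Now return to a tree, fix $\varepsilon\in[\varepsilon_n,1]$, and put $\delta=D/n$. Cut the levels into blocks of length $\lceil\sqrt n\rceil$, the last possibly shorter. For a block $I=\{t+1,\dots,t+b\}$ and $t<sn\le t+b$, set

$$H(s;\alpha,q,c)=\frac1b\ln W_I(\alpha,e^q,c),\qquad a(s)=\frac1n\max_{0\le j\le t}A_j.$$

Then $a$ is a nondecreasing step function with values in $[0,\varepsilon]$. The function $H$ is a step function of $s$, and is smooth in the other variables where $\alpha+e^q>0$. On the box $0\le\alpha\le3$, $\varepsilon\le e^q\le4$, it has three properties. Subscripts denote derivatives.

- **(H1)** $0\le H_q\le1$, $\ 0\le e^qH_\alpha\le1$, and $H_{qq}\ge0$.
- **(H2)** $\alpha^2H_{\alpha\alpha}+2\alpha H_{\alpha q}+H_{qq}\le H_q$.
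- **(H3)** The derivatives of $H$ in $(\alpha,q,c)$ of orders $1,\dots,k$ are bounded in absolute value by a step function $\Lambda_k(s)$ with $\int_0^\delta\Lambda_k\le C_k$.

Indeed, $bH_q$ and $bH_{qq}$ are the mean and variance of the number of pauses in the block. The rest of (H1), and (H2), restate Lemma 3(a). Property (H3) follows from Lemmas 3(b) and 2(b), since cutting into blocks can only decrease $g_t$.

Call any pair $(H,a)$ on $[0,\delta]$, $\delta\le1$, with all these properties *admissible*.

### 4.3 The Characteristics Stay Apart

**Lemma 4.** *For an admissible pair, the equation*

$$V_s+H(s;a(s)+p,V_p,c)=0,\qquad V(\delta,p,c)=\varphi(\varepsilon+p)\tag{5}$$

*has a solution on $0\le s\le\delta$, $0\le p\le1$. Both $V$ and $V_p$ are continuous and piecewise smooth in $s$, and $\varepsilon+p\le e^{V_p}\le4$. The solution is smooth in $(p,c)$. Each derivative of positive order in these variables is bounded in terms of its order, the constants $C_k$, and a lower bound for $\varepsilon$.*

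**Proof.** We use the method of characteristics [12], backward in time. A dot denotes $-d/ds$. For $y\in[0,2]$, solve

$$\dot p=-H_q,\qquad \dot q=H_\alpha,\qquad \dot v=H-qH_q,$$

with $\alpha=a(s)+p$. Start at $s=\delta$ from $p=y$, $q=\ln(\varepsilon+y)$, $v=\varphi(\varepsilon+y)$, and follow the solution while $p\ge0$. By (H1),

$$y-1\le p\le y,\qquad \varepsilon+y\le e^q\le\varepsilon+y+1,$$

so the solution stays in the box.

*Separation.* As long as $p_y>0$, the ratio $r=q_y/p_y$ satisfies

$$\dot r=H_{\alpha\alpha}+2H_{\alpha q}r+H_{qq}r^2,\qquad \frac{\dot p_y}{p_y}=-H_{\alpha q}-H_{qq}r.\tag{6}$$

We must prevent $r$ from blowing up. Define

$$L(s)=9\int_s^\delta\Lambda_2,\qquad \kappa=e^{-L}(\varepsilon-a),\qquad R=\frac1{\alpha+\kappa}.$$

Since $\alpha+\kappa\ge a+e^{-L}(\varepsilon-a)\ge e^{-L}\varepsilon$, the function $R$ is bounded. At $s=\delta$ we have $R=r=1/(\varepsilon+y)$. Between the jumps of $a$,

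$$\begin{aligned}
\dot R&=R^2\,(H_q+9\Lambda_2\kappa)\\
&\ge R^2\bigl((\alpha+\kappa)^2H_{\alpha\alpha}+2(\alpha+\kappa)H_{\alpha q}+H_{qq}\bigr)\\
&=H_{\alpha\alpha}+2H_{\alpha q}R+H_{qq}R^2.
\end{aligned}$$

The inequality uses (H2) and $2\alpha+\kappa+2\le9$.

When a jump is crossed backward, $a$ decreases. Then $\alpha+\kappa=p+(1-e^{-L})a+e^{-L}\varepsilon$ does not increase, so $R$ does not decrease, while $r$ is continuous. The comparison principle for scalar differential equations now gives $r\le R\le C$.

In the other direction, $H_{qq}\ge0$ gives $\dot r\ge-\Lambda_2(1+2|r|)$, so $r\ge-C$ by Gronwall's inequality. The second equation in (6) then shows that $p_y$ never vanishes, and that

$$C^{-1}\le p_y\le C.\tag{7}$$

*Covering.* Fix $s$, and consider the values of $y$ whose solution survives down to time $s$. This set is closed and contains $2$. By (7), it is open to the right in $[0,2]$. It is therefore an interval $[y_s,2]$.

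At $y=y_s$ we have $p(s)=0$, since otherwise $p>0$ throughout $[s,\delta]$ and a smaller $y$ would survive. At $y=2$ we have $p(s)\ge1$. Thus $y\mapsto p(s)$ can be inverted over $[0,1]$, and we define $V(s,p,c)=v$.

The quantity $v_y-qp_y$ vanishes at $s=\delta$, and its time derivative is zero. Hence $V_p=q$, which gives (5) and the bounds on $e^{V_p}$.

*Higher derivatives.* The derivatives of $(p,q,v)$ of order $k$ in $(y,c)$ solve linear systems. The coefficients are $O(\Lambda_2)$, and the forcing terms are bounded by $\Lambda_{k+1}$ times a polynomial in the sizes of the lower derivatives. Induction, (H3) and Gronwall's inequality bound all of them. By (7) and the inverse function theorem, the derivatives of $V$ in $(p,c)$ are bounded too. ∎

### 4.4 The Partition Function

**Lemma 5.** *Let $(H,a)$ be the pair of a tree. Let $V$ be the solution from Lemma 4 for an admissible pair $(\tilde H,\tilde a)$ with the same $\varepsilon$ and $\delta$. Put*

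$$\Delta=\int_0^\delta\sup_{0\le p\le1,\ \varepsilon\le e^q\le4}\bigl|H(s;a(s)+p,q,c)-\tilde H(s;\tilde a(s)+p,q,c)\bigr|\,ds.$$

*Then $|\ln Y^\varepsilon(c)-nV(0,0,c)|\le n\Delta+O(\sqrt n\ln n)$.*

**Proof.** We suppress $c$. Consider a block $I=\{sn+1,\dots,s'n\}$ with $b$ levels and $N_I$ leaves, entered after $pn$ pauses. Give each string on $I$ that avoids PU its weight from the sum defining $Y$. If the string has $j$ pauses, multiply this weight by $\exp(nV(s',p+j/n))$. Call the total $\Sigma_I(p)$.

Let $\alpha=a+p$ on this block, and let $z=e^{V_p(s',p)}$. Then $z\ge\varepsilon+p\ge\alpha$. Since $V_{pp}$ is bounded and $b^2=O(n)$,

$$nV(s',p+j/n)=nV(s',p)+j\ln z+O(1).$$

By Lemma 2(a), the weight of each U differs from $\alpha$ by at most $\eta_I=(N_I+b+\log_2n)/n$. Monotonicity in these weights and Lemma 3(a) give

$$\ln\Sigma_I(p)=nV(s',p)+\ln W_I(\alpha,z)+O(1+b\eta_I).$$

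The derivative $V_{ps}=-\tilde H_\alpha-\tilde H_qV_{pp}$ is bounded. So $V_p(\cdot,p)=\ln z+O(b/n)$ on $[s,s']$. Integrating the equation for $V$ over this interval, and using $|H_q|\le1$, we obtain

$$|\ln\Sigma_I(p)-nV(s,p)|\le n\Delta_I+O(1+b\eta_I),\tag{8}$$

where $\Delta_I$ is the contribution of $[s,s']$ to $\Delta$.

The same estimate holds, with an extra error $O(\ln n)$, if we allow only strings that do not begin with U. To see this, first lower the weight of every U to $\max(\alpha-\eta_I,0)\le z$. Replacing the initial run of U's by P's then does not decrease the weight, and this map is at most $(b+1)$-to-one. In the last block we may also require the final letter to be F. That replacement is at most three-to-one, and it loses at most a constant factor because $m_D\ge2$.

Every schedule is a concatenation of unrestricted block strings, and every concatenation of restricted block strings is a schedule. Apply (8) from the last block to the first, using unrestricted strings for an upper bound and restricted strings for a lower bound. There are $O(\sqrt n)$ blocks and $\sum_Ib\eta_I=O(\sqrt n)$, so the errors add up as claimed. ∎

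## 5 The Typical Order Problem

We consider any sequence of binary trees whose number of leaves $n$ tends to infinity. Parts 1–3 concern the basic model at $\beta=\frac12\ln(n/\theta)$, with $\theta>0$ fixed.

**Theorem:**

1. *If $D/n\to1$, then $\ell/n\to\rho(\theta)$ in probability, where $\rho=0$ for $\theta\le\ln2$ and $\rho$ is given by (2) otherwise.*
2. *If $\limsup D/n<1$, then every subsequence has a further subsequence along which, for all $\theta>0$, $\ell/n$ converges in probability to a deterministic limit. This limit is a $C^\infty$ function of $\theta$.*
3. *On the comb, the total probability of the two optimal orders tends to $(2-e^\theta)^2$ if $\theta<\ln2$, and to $0$ otherwise. For $\theta<\ln2$ and $0\le\zeta\le1$,*
$$\mathbb E\,\zeta^{\ell-1}\to\left(\frac{2-e^\theta}{2-e^{\theta\zeta}}\right)^2.$$
4. *In the extended model on the comb, fix $\beta>0$ and $\gamma\ge0$ such that $\chi(\beta)$ is not a nonnegative integer. Then $\ell/n\to j/(j+e^{\beta\gamma})$ in probability, where $j=\max(0,\lceil\chi(\beta)\rceil)$.*

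*In particular, if $\ell/n$ converges in probability for every $\theta$ in the basic model, then the limit fails to be $C^\infty$ if and only if $D/n\to1$.*

**Proof:**

We use a standard consequence of Chernoff's bound. If $n^{-1}\ln\mathbb E\,e^{tX_n}$ converges near $t=0$ to a function differentiable at $0$, then $X_n/n$ converges in probability to that derivative.

In the basic model, $\mathbb E\,e^{t(n-\ell)}=Y(ce^t)/Y(c)$. Suppose that $n^{-1}\ln Y(c)$ converges to a differentiable function $\Phi(c)$, possibly after subtracting terms independent of $c$. Then

$$\ell/n\to1-c\,\Phi'(c)\quad\text{in probability.}\tag{9}$$

**(1)** Fix $\varepsilon\in(0,1]$, and take $\tilde H=\ln\lambda(\alpha,e^q,c)$ and $\tilde a=0$. This pair is admissible: by Lemma 3(b,c), $\tilde H$ is the limit, with all derivatives, of $b^{-1}\ln W$ for all-ones lists.

For large $n$ we have $\varepsilon_n\le\varepsilon$. Lemmas 3(c) and 2(c), together with $a\le\varepsilon_n$ and $|H_\alpha|\le1/\varepsilon$, give

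$$\Delta=O(\varepsilon_n+n^{-1/2}\ln n)\to0.$$

Let $\Phi^\varepsilon(c)=V(0,0,c)$ for this pair with $\delta=1$. The solution depends on time only through $\delta-s$, and $D/n\to1$. So Lemma 5 and (3) give

$$\limsup_n\bigl|n^{-1}\ln Y(c)-\Phi^\varepsilon(c)\bigr|\le\omega(\varepsilon).$$

Hence $\lim_nn^{-1}\ln Y$ and $\lim_{\varepsilon\to0}\Phi^\varepsilon$ exist and are equal. Call the common limit $\Phi$.

To compute it, follow the characteristic that runs from $p=0$ at $s=0$ to $p=y\in[0,1]$ at $s=1$. Here $\alpha=p$. Since $\tilde H$ does not depend on $s$, the value of $\lambda$ is constant along the characteristic. By (4),

$$e^q=\frac{\lambda(\lambda-c-p)}{\lambda-p}.$$

Implicit differentiation gives

$$\frac1{\tilde H_q}=1+\frac\lambda{\lambda-c-p}-\frac\lambda{\lambda-p},\qquad \frac{c\tilde H_c}{\tilde H_q}=\frac c{\lambda-c-p}.$$

The terminal condition is $e^q=\varepsilon+y$, and the elapsed time is $\int_0^ydp/\tilde H_q=1$. These conditions read

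$$(\lambda-y)(\lambda-y-\varepsilon)=c\lambda,\qquad 1=y+\lambda\ln\frac{\lambda-c}{\varepsilon+y}.\tag{10}$$

Differentiating (5) in $c$ shows that $dV_c/ds=-\tilde H_c$ along the characteristic. Put $u=1-y/\lambda$, so that $\lambda-c-y=u(\varepsilon+y)$. Then

$$c\,(\Phi^\varepsilon)'(c)=\int_0^y\frac{c\,dp}{\lambda-c-p}=c\left(\frac{1-y}\lambda-\ln u\right).\tag{11}$$

Now let $\varepsilon\to0$. We have $c\le\lambda\le c+3$, so consider any limit point of $(y,\lambda)$. By (10) it satisfies $c=\lambda u^2$. There are two cases.

- *The limit of $y$ is positive.* Then $u<1$ and $(\lambda-c)/y=1+u$. The second equation in (10) becomes $1/\lambda=1-u+\ln(1+u)$. Thus $\theta=1/c$ satisfies (2), and in particular $\theta>\ln2$. Expression (11) tends to $c\ln(1+1/u)=1-\rho(\theta)$.
- *The limit of $y$ is zero.* Then $u\to1$ and $\lambda\to c$, so (11) tends to $1$. Before the limit, the first equation in (10) gives
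$$\lambda-c=2y+\varepsilon-y(y+\varepsilon)/\lambda\le2(y+\varepsilon).$$
The second then gives $1\le c\ln2$ in the limit, that is, $\theta\le\ln2$.

So $\theta$ determines which case occurs, and (11) converges to $1-\rho(1/c)$ for every $c$.

The convergence is bounded. Indeed, (11) equals $\int_0^1c\tilde H_c\,ds$, and $0\le c\tilde H_c\le1$ because $\lambda$ is nondecreasing in each of $\alpha,z,c$ and homogeneous of degree one. Integrating in $c$ shows that $\Phi$ is continuously differentiable, with $c\Phi'(c)=1-\rho(1/c)$. Now apply (9).

**(2)** Take $\varepsilon=\varepsilon_n$, which is bounded away from zero. Apply Lemma 4 to the tree's own pair, and put $\Phi_n(c)=V(0,0,c)$. Then $\Delta=0$, so Lemma 5 and (3) give

$$n^{-1}\ln Y(c)=\Phi_n(c)+O(n^{-1/2}\ln n).$$

By Lemma 4, each derivative of $\Phi_n$ is bounded on compact subsets of $(0,\infty)$, uniformly in $n$. The Arzelà–Ascoli theorem and a diagonal argument give a further subsequence along which $\Phi_n-\Phi_n(1)$ converges to a $C^\infty$ function. The claim follows from (9).

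**(3)** On the comb, $D=n-1$. We have $Q_t=p_t$ for $t<D$, and $Q_D=p_D+1$. A schedule with $k$ letters other than F has $\ell=k+1$.

Let $N_{k,p}$ count the orders whose schedule has $k$ such letters, $p$ of them pauses. Delete the F's, and weight each U by the number of P's before it. The total weight $S(k,p)$ of all strings of $p$ P's and $k-p$ U's satisfies

$$S(k,p)=S(k-1,p-1)+p\,S(k-1,p),$$

so it is the Stirling number of the second kind. By Lemma 1,

$$N_{k,p}\le2\,(p+1)!\,S(k,p)\,\frac{n^k}{k!}.$$

For fixed $k$ and $p$ this is an asymptotic equality, since almost every choice of $k$ positions avoids both adjacent pairs and the last level. Fatou's lemma and this termwise bound give

$$\frac12\sum_{\text{orders}}\left(\frac\theta n\right)^{\ell-1}\longrightarrow\sum_{p}(p+1)!\sum_kS(k,p)\frac{\theta^k}{k!}=\sum_{p\ge0}(p+1)(e^\theta-1)^p.$$

The last series equals $(2-e^\theta)^{-2}$ for $\theta<\ln2$, and diverges otherwise. The probability of the optimal orders is the reciprocal of the left side. The ratio of the sums at $\theta\zeta$ and at $\theta$ is $\mathbb E\,\zeta^{\ell-1}$.

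**(4)** The total waiting time $\sum_k(T_k-d(i_k))$ equals the sum, over all times, of the number of waiting leaves. Put $w=e^{-\beta}$, and for $x>0$ define

$$Z(x)=\sum_{\text{orders}}x^{n-\ell}\,w^{\sum_k(T_k-d(i_k))},\qquad \mu(x)=\max_{j\ge0}\,(x+j)w^j,$$

where $j$ ranges over the integers. The model corresponds to $x=e^{\beta\gamma}$.

Fix the positions of $p$ pauses and use Lemma 1. The $j$-th pause contributes $w^j$. Any other step before $D$ that follows exactly $j$ pauses contributes at most $(x+j)w^j\le\mu$. Step $D$ contributes at most $2\mu$, and the remaining leaves at most $(p+1)!$. Hence

$$Z(x)\le2\mu^D\sum_{p\ge0}(p+1)(n/\mu)^p\,w^{p(p+1)/2}=\mu^De^{O(\ln^2n)}.$$

Conversely, let $j$ attain the maximum. Consider the schedules that begin with $j$ pauses and an F, have no other pause, and end with F. They contribute $\Omega(\mu^D)$. Therefore $n^{-1}\ln Z(x)\to\ln\mu(x)$.

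At $x=e^{\beta\gamma}$, the term $(x+j)w^j$ increases from $j$ to $j+1$ if $j<\chi(\beta)$, and decreases if $j>\chi(\beta)$. So the maximizer is unique and equals the stated $j$. It remains the maximizer for nearby $x$, so $x\mu'(x)/\mu(x)=x/(x+j)$. The Chernoff argument, applied to $n-\ell$, completes the proof. ∎

## 6 Discussion

The transition in the basic model comes from a feedback effect. Each pause adds one word to those still waiting when the bottom of the tree is reached. These words can be spoken in any order, so each pause makes the next one more rewarding. Even without pauses, $n-D$ words are waiting at that point. This surplus acts much like an external field on a magnet: the transition survives if the surplus is $o(n)$, and is smoothed away if it is linear in $n$.

The theorem also measures how far the explanation in [1] extends. On a right-branching sentence, the two optimal orders keep a positive share of the probability only if $\beta$ grows at least like $\frac12\ln n$. Once holding a lock has a cost, a fixed and sufficiently large $\beta$ makes the fraction of locked words vanish. The holding cost, which refines the model for three words, thus changes its behavior qualitatively for long sentences.

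These are asymptotic statements about the model, and we have not tested them against linguistic data. Part 2 establishes smoothness, and we do not claim analyticity. Unequal unlock costs, and the extended model on trees other than the comb, are not treated here.
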